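# WORST-CASE GAP OF OPERATOR DUALITY IN LIPSCHITZ VECTOR OPTIMIZATION VIA PACKING DISTANCES

Claude

*Autonomous unpublished manuscript*

The functional and operator duals of Tran Quoc Chien are compared without concavity. The problems considered have a 1-Lipschitz objective with values in an $m$-dimensional ordered space and $d<m$ continuous inequality constraints, on a compact metric space without isolated points. The worst gap of the functional dual is the diameter of that space. The worst gap of the operator dual tends to zero as $m-d$ grows, at a rate that depends on the ordering cone. On $[0,1]^n$, for $d\le m/2$ and every closed pointed cone with interior, it lies between $d\,m^{-1-1/n}$ and $m^{-1/n}$, up to factors depending only on $n$. The Lorentz cone attains the first order, the Pareto cone attains the second, and for fixed $d$ every intermediate exponent occurs. For the Pareto cone with nonnegative multipliers, the worst gap is exactly the best packing distance of $m-d+2$ points.

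## 0. INTRODUCTION

Throughout, $(X,\rho)$ is a nonempty compact metric space without isolated points, and $Q=\mathbb R^d$ with $d\ge1$. The space $Y$ has dimension $m$ and is ordered by a closed pointed convex cone $Y_+$ with a fixed interior point $e$. Put

$$\Sigma=\{s\in Y_+^*: s(e)=1\},\qquad \|y\|=\max_{s\in\Sigma}|s(y)|,\qquad \tau(y)=\min_{s\in\Sigma}s(y).$$

The set $\Sigma$ is compact and convex, of dimension $m-1$. The function $\tau$ is the usual scalarization along $e$ (see [11]). It is monotone and 1-Lipschitz, and

$$Y_+=\{\tau\ge0\},\qquad \operatorname{int}Y_+=\{\tau>0\},\qquad \tau(y+te)=\tau(y)+t .$$

In coordinate spaces, $e_j$ is the $j$-th unit vector, $\mathbf 1=\sum e_j$, and $|\cdot|$ is the Euclidean norm.

We call the problem

$$\text{Max-Sup}\ f(F),\qquad F=\{x\in X: g(x)\ge0\},\tag{P}$$

*admissible* if $f:X\to Y$ is 1-Lipschitz, $g:X\to Q$ is continuous and $F\neq\emptyset$. Optimality is meant in the weak sense, so $\operatorname{Sup}f(F)$ is the boundary of $f(F)-Y_+$.

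As in [1, 2.16], let $\Phi(x,q)=f(x)$ if $q\le g(x)$, and $\Phi(x,q)=-\infty$ otherwise. Tran Quoc Chien [1] attaches two duals to $\Phi$. The *functional dual* minimizes over the union of the sets

$$v(q^*,s)=\{y: s(y)\ge \langle q^*,q\rangle+s(f(x))\ \text{ whenever } q\le g(x)\},\qquad (q^*,s)\in Q^*\times\Sigma .$$

The *operator dual* minimizes over the union of the sets

$$v(l)=\{y: f(x)+l(q)-y\notin\operatorname{int}Y_+\ \text{ whenever } q\le g(x)\},\qquad l\in\mathscr L\subset\mathscr L(Q,Y).$$

For concave $\Phi$ the two unions coincide as soon as $\mathscr L$ satisfies the completeness condition [1, 2.4 and 2.6]. The operators $q^*\otimes e:q\mapsto\langle q^*,q\rangle e$ already satisfy it. The other operators therefore add no dual values in the concave theory. We ask what they add when concavity is dropped: *how large can the gap be, and which orderings make it smallest?*

The answer is expressed through the *packing distances*

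$$\delta_k(X)=\max_{x_1,\dots,x_k\in X}\ \min_{i\ne j}\rho(x_i,x_j),\qquad k\ge2 .$$

For the functional dual, and for the operators $q^*\otimes e$, the worst gap is $\operatorname{diam}X$ (Proposition 1.6). If all operators are allowed and $d<m$, the worst gap $G$ satisfies

$$\frac{d}{72(m-1)}\,\delta_{4m+1}(X)\ \le\ G\ \le\ \delta_{m-d+2}(X)$$

for every cone (Theorem 2.3). The Pareto cone attains the upper bound within a factor 2, and attains it exactly when the multipliers are nonnegative (Theorem 3.3). On cubes, for $d\le m/2$, the Lorentz cone attains the order of the lower bound (Theorem 4.4).

Matrix multipliers go back to [2], and the convex theory is surveyed in [3]. Nonconvex vector problems have mostly been treated by replacing linear multipliers with nonlinear or set-valued ones [4, 5]. Matrix multipliers for integer programs are studied in [6]. The estimates of a nonconvex gap in [7, 8, 9] concern one separable objective, and improve in relative terms with the number of summands. We know of no earlier estimate governed by the dimension or the shape of the ordering cone. Our upper bounds let spare directions of $Y$ enforce the constraints, an idea related to surrogate duality with several aggregations [10]. Tools from convex geometry are credited where they are used.

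## 1. DUALITY GAP

**1.1. Definition.** The *gap* of a dual is $\sup\{\operatorname{dist}(y,W): y\in\operatorname{Sup}f(F)\}$, where $W$ is the union of its sets $v(\cdot)$. For given $X,Y,d$, the supremum of the gap over all admissible problems is denoted by

- $G$ for the operator dual with $\mathscr L=\mathscr L(Q,Y)$;
- $G_+$ for the operator dual with the positive operators, $l(\mathbb R^d_+)\subset Y_+$;
- $G_e$ for the operator dual with the operators $q^*\otimes e$;
- $G_{\mathscr D}$ for the functional dual.

For an admissible problem put

$$\pi=\max_{x\in F}\tau(f(x)),\qquad \theta(l)=\sup\{\tau(f(x)+l(q)): x\in X,\ q\le g(x)\}\ \ge\ \pi .$$

Since $W+Y_+=W$, we have $\operatorname{dist}(y,W)=\inf\{t\ge0:y+te\in W\}$. Moreover, $te\in v(l)$ if and only if $t\ge\theta(l)$, and $te\in\operatorname{Sup}f(F)$ if and only if $t=\pi$. Replacing $f$ by $f-y$ preserves admissibility. Hence

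$$G=\sup_{f,g}\Big(\inf_l\theta(l)-\pi\Big),\tag{1.1.1}$$

and likewise for $G_+$ and $G_e$. In proving upper bounds we may assume $\pi=0$.

For a subspace $V\subset Y$ put

$$\tau_V(y)=\sup_{u\in V}\tau(y+u)=\min\{s(y):s\in\Sigma\cap V^\perp\}.\tag{1.1.2}$$

The second equality is the minimax theorem, with $\min\emptyset=+\infty$.

**1.2. Lemma.** If $\dim V=d$ and $V\cap Y_+=\{0\}$, then

$$\inf_l\theta(l)\le\sup_{x\in F}\tau_V(f(x)).$$

*Proof.* Denote the right-hand side by $\omega$, so that $\omega\ge\pi$. Let $l_0:Q\to V$ be an isomorphism. Since $\tau<0$ on $V\setminus\{0\}$, there is $c>0$ with $\tau(l_0(q))\le-c\|q\|_\infty$ for all $q$. Given $\varepsilon>0$, compactness provides $\eta>0$ such that

$$g(x)\ge-\eta\mathbf 1\ \Longrightarrow\ \operatorname{dist}(x,F)\le\varepsilon.\tag{1.2.1}$$

Let $l=Ml_0$ with $M>0$, and let $q\le g(x)$. If $\|q\|_\infty\le\eta$, then (1.2.1) gives $\tau(f(x)+l(q))\le\omega+\varepsilon$. Otherwise $\tau(f(x)+l(q))\le\max_X\|f\|-Mc\eta$, which is at most $\pi$ for large $M$. ∎

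All lower bounds will use the following constraints.

**1.3. Lemma.** Let $f$ be 1-Lipschitz, and let $x_0,x_1,\dots,x_k$ ($k\ge1$) be distinct points with

$$\tau(f(x_0))\ge h>0,\qquad \tau(f(x_i))=0\quad(1\le i\le k).$$

For any $\varepsilon,R>0$ there is a continuous $g:X\to Q$ such that

(a) $g(x_i)=R\mathbf 1$ for $1\le i\le k$, and $\pi\le\varepsilon$;

(b) every $l$ with $\theta(l)\le h-2\varepsilon$ satisfies $\|l(q)\|\ge\varepsilon\|q\|_\infty$ for all $q$.

*Proof.* As $x_0$ is not isolated, there are distinct points $z_1,\dots,z_d$ within distance $\varepsilon$ of $x_0$ and different from $x_1,\dots,x_k$. Choose Lipschitz functions $\varphi_i,\chi_j:X\to[0,1]$ with pairwise disjoint supports and $\varphi_i(x_i)=\chi_j(z_j)=1$. Let the support of $\varphi_i$ lie within distance $\varepsilon$ of $x_i$. Put

$$g=-\mathbf 1+(R+1)\sum_{i=1}^k\varphi_i\,\mathbf 1+2\sum_{j=1}^d\chi_j\,(\mathbf 1-e_j).$$

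Outside the supports of the $\varphi_i$, some coordinate of $g$ equals $-1$. This gives (a).

Let $\|q\|_\infty=1$. One of the vectors $\pm q$ has a coordinate, say the $j$-th, equal to $-1$. That vector is at most $\mathbf 1-2e_j=g(z_j)$. Therefore

$$h-2\varepsilon\ge\theta(l)\ge\tau(f(z_j))-\|l(q)\|\ge h-\varepsilon-\|l(q)\|,$$

which gives (b). ∎

**1.4. Lemma.** Let $f,x_i,h$ be as in Lemma 1.3. Suppose that $\max_{i\ge1}\tau_V(f(x_i))\ge h$ for every $d$-dimensional subspace $V\subset Y$. Then $G\ge h$.

*Proof.* Fix $\varepsilon>0$. For $T>0$, consider those $V$ which contain a vector $u$ with $\|u\|<T$ and $\tau(f(x_i)+u)>h-2\varepsilon$ for some $i\ge1$. These sets are open, increase with $T$, and cover the Grassmannian. By compactness one $T$ serves all $V$.

Take $g$ from Lemma 1.3 with $R=T/\varepsilon$, and suppose $\theta(l)\le h-2\varepsilon$. By (b), $V=l(Q)$ has dimension $d$, and the corresponding vector $u$ equals $l(q)$ with $\|q\|_\infty\le R$. Then $q\le g(x_i)$, so $\theta(l)>h-2\varepsilon$, a contradiction. By (1.1.1), $G\ge h-3\varepsilon$. ∎

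**1.5. Corollary.** Let $0<\kappa\le1$, and let $y_1,\dots,y_k\in Y$ satisfy $\|y_i\|\le1$ and $\tau(y_i)=0$. If $\max_i\tau_V(y_i)\ge\kappa$ for every $d$-dimensional $V$, then

$$G\ge\tfrac12\kappa\,\delta_{k+1}(X).$$

*Proof.* Take $x_0,\dots,x_k$ at mutual distances at least $\delta=\delta_{k+1}(X)$. With $y_0=e$, put

$$f(x)=\sum_{i=0}^k\big(\delta/2-\rho(x,x_i)\big)^+\,y_i .$$

The open balls of radius $\delta/2$ about the $x_i$ are disjoint. If $x$ and $x'$ lie in the balls about $x_i$ and $x_j$ with $i\ne j$, then

$$\|f(x)-f(x')\|\le\delta-\rho(x,x_i)-\rho(x',x_j)\le\rho(x,x').$$

In all other cases at most one summand is involved. So $f$ is 1-Lipschitz, and Lemma 1.4 applies with $h=\kappa\delta/2$. ∎

**1.6. Proposition.** We have $G_{\mathscr D}=G_e=\operatorname{diam}X$. If $d\ge m$, then also $G=\operatorname{diam}X$.

*Proof.* Let $h=\operatorname{diam}X$. If $\pi=0$, there is $s\in\Sigma$ for which $s\circ f$ vanishes at a feasible point. Then $s\circ f\le h$ on $X$, so $he$ belongs to both $v(0,s)$ and $v(0)$. This proves the upper bounds.

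Conversely, let $\rho(x_0,x_1)=h$ and $f=\rho(\cdot,x_1)e$. Take $g$ from Lemma 1.3 with $R>h/\varepsilon$. Suppose $\theta(q^*\otimes e)\le h-2\varepsilon$. By (b) there is $q$ with $\|q\|_\infty=1$ and $\langle q^*,q\rangle\ge\varepsilon$. Since $Rq\le g(x_1)$, we get $\theta(q^*\otimes e)\ge R\varepsilon>h$, a contradiction. Hence $G_e\ge h-3\varepsilon$.

For this $f$, the conditions $te\in v(q^*,s)$ and $te\in v(q^*\otimes e)$ are the same, so $G_{\mathscr D}\ge h-3\varepsilon$ as well. Finally, if $d\ge m$, the only possible $V$ in Lemma 1.4 is $Y$ itself, and $\tau_Y=+\infty$. ∎

From now on $1\le d<m$, and we write $N=m-1$.

## 2. ARBITRARY ORDERING CONES

**2.1. Lemma.** Let $\pi=0$ and $\delta=\delta_{m-d+2}(X)$. Either $\theta(0)\le\delta$, or $F$ is covered by at most $m-d$ closed balls of radius $\delta$ with centres in $F$.

*Proof.* If $\theta(0)>\delta$, some $x_0$ has $\tau(f(x_0))>\delta$, and hence $\operatorname{dist}(x_0,F)>\delta$. Take a maximal subset of $F$ whose mutual distances exceed $\delta$. Together with $x_0$ it has at most $m-d+1$ points, by the definition of $\delta$. By maximality, the balls about its points cover $F$. ∎

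The lower bound rests on two known theorems.

*John's theorem* [12]. Suppose the Euclidean unit ball is the ellipsoid of least volume containing a convex body in $\mathbb R^N$. Then the body contains finitely many unit vectors $s_i$, with weights $c_i>0$, such that $\sum c_is_i=0$ and $\sum c_is_is_i^T=I$.

*The theorem of Batson, Spielman and Srivastava* [13], with sparsity parameter 4. If a finite family of vectors $w_i\in\mathbb R^m$ satisfies $\sum w_iw_i^T=I$, then there are weights $b_i\ge0$, at most $4m$ of them nonzero, with $I\preceq\sum b_iw_iw_i^T\preceq9I$.

The use of the second theorem to reduce the number of contact points in the first is due to Srivastava [14].

**2.2. Lemma.** There are $k\le4m$ vectors $y_i\in Y$ with $\|y_i\|\le1$ and $\tau(y_i)=0$ such that

$$\max_i\tau_V(y_i)\ge\frac d{36N}\qquad\text{for every $d$-dimensional }V\subset Y .$$

*Proof.* Identify the affine hull of $\Sigma$ with $\mathbb R^N$ so that the unit ball is the least ellipsoid containing $\Sigma$. Then $Y$ is the space of affine functions on $\mathbb R^N$.

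Take $s_i,c_i$ from John's theorem and put $\hat s_i=(s_i,N^{-1/2})\in\mathbb R^m$. Since $\sum c_i=N$, we have $\sum c_i\hat s_i\hat s_i^T=I$. The second theorem selects points $s_1,\dots,s_k$, with $k\le4m$, and weights $b_i>0$ such that

$$I\preceq\sum_{i=1}^k b_i\hat s_i\hat s_i^T\preceq9I .$$

The last diagonal entry gives $\sum b_i\le9N$. Define $y_i\in Y$ by

$$s(y_i)=\tfrac12\big(1-\langle s_i,s\rangle\big).$$

On $\Sigma$ this function takes values in $[0,1]$ and vanishes at $s_i$. Since $|s|\le1=|s_i|$, it also satisfies

$$s(y_i)\ge\tfrac14|s-s_i|^2\qquad(s\in\Sigma).\tag{2.2.1}$$

Let $\dim V=d$. If $\Sigma\cap V^\perp=\emptyset$, there is nothing to prove. Otherwise $V^\perp$ meets $\mathbb R^N$ in a flat

$$H=\{s:\langle a_j,s\rangle=\beta_j,\ j=1,\dots,d\},$$

where the $a_j$ are orthonormal. We obtain

$$\sum_ib_i\operatorname{dist}(s_i,H)^2=\sum_{j=1}^d\sum_ib_i\big\langle(a_j,-\beta_j\sqrt N),\hat s_i\big\rangle^2\ge d .$$

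So $\operatorname{dist}(s_i,H)^2\ge d/(9N)$ for some $i$. The assertion follows from (2.2.1) and (1.1.2). ∎

**2.3. Theorem.** (Universal Bounds.) For $1\le d<m$ and every choice of $Y_+$ and $e$,

$$\frac{d}{72(m-1)}\,\delta_{4m+1}(X)\le G\le\delta_{m-d+2}(X).$$

*Proof.* The lower bound follows from Lemma 2.2 and Corollary 1.5, because $\delta_k(X)$ is nonincreasing in $k$.

For the upper bound let $\pi=0$ and $\delta=\delta_{m-d+2}(X)$. By Lemma 2.1 we may assume that $F$ is covered by balls of radius $\delta$ about $x_1,\dots,x_k\in F$, where $1\le k\le m-d$. Given $\varepsilon>0$, choose $s_i$ in the relative interior of $\Sigma$ with $s_i(f(x_i))\le\varepsilon$.

The common kernel of the $s_i$ contains a $d$-dimensional subspace $V$. As $s_1$ is strictly positive on $Y_+\setminus\{0\}$, we have $V\cap Y_+=\{0\}$. For $x\in F$,

$$\tau_V(f(x))\le\min_is_i(f(x))\le\delta+\varepsilon .$$

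Now apply Lemma 1.2. ∎

## 3. THE PARETO CONE

In this section $Y=\mathbb R^m$, $Y_+=\mathbb R^m_+$ and $e=\mathbf 1$. Thus $\tau(y)=\min_iy_i$, and $f$ is 1-Lipschitz when each $f_i$ is. Positive operators are nonnegative matrices. For such a matrix, with rows $l_i$,

$$\theta(l)=\max_{x\in X}\min_i\big(f_i(x)+l_i(g(x))\big).$$

So $G_+$ is the worst gap of the usual Lagrange dual with matrix multipliers, problem $(\mathrm D_1)$ of [1].

**3.1. Lemma.** If $J$ is a nonempty set of at most $m-d$ indices, then

$$\inf_{l\ge0}\theta(l)\le\max_{x\in F}\min_{i\in J}f_i(x).$$

*Proof.* Denote the right-hand side by $\omega$, and take $\varepsilon,\eta$ as in (1.2.1). Let $l(q)$ have the entries $Mq_1,\dots,Mq_d$ in $d$ distinct positions outside $J$, and zeros elsewhere.

If $g(x)\ge-\eta\mathbf 1$, some coordinate of $f(x)+l(g(x))$ with index in $J$ is at most $\omega+\varepsilon$. Otherwise some coordinate is at most $\max_X\|f\|-M\eta$, which is below $\omega$ for large $M$. ∎

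**3.2. Lemma.** Let $k=m-d+1$ and $h>0$. Suppose that $f$ is 1-Lipschitz and that distinct points $x_0,\dots,x_k$ satisfy

$$f_i(x_i)=0\quad(1\le i\le k),\qquad f_j(x_i)\ge h\quad(0\le i\le k,\ 1\le j\le m,\ j\ne i).$$

Then $\sup_g\big(\inf_{l\ge0}\theta(l)-\pi\big)\ge h$.

*Proof.* Take $g$ from Lemma 1.3 with $R>h/\varepsilon$. Suppose that $l\ge0$ and $\theta(l)\le h-2\varepsilon$.

For $1\le i\le k$, all coordinates of $f(x_i)+l(R\mathbf 1)$ other than the $i$-th are at least $h$. Hence the $i$-th is less than $h$, that is, $l_i(\mathbf 1)<h/R<\varepsilon$.

The remaining $d-1$ rows of $l$ vanish at some $q$ with $\|q\|_\infty=1$. For this $q$ we have $\|l(q)\|\le\max_{i\le k}l_i(\mathbf 1)<\varepsilon$, contrary to Lemma 1.3(b). Thus $\inf_{l\ge0}\theta(l)-\pi\ge h-3\varepsilon$. ∎

**3.3. Theorem.** (Packing Formula.) For the Pareto cone and $1\le d<m$,

$$G_+=\delta_{m-d+2}(X),\qquad \tfrac12\,\delta_{m-d+2}(X)\le G\le\delta_{m-d+2}(X).$$

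*Proof.* Write $\delta=\delta_{m-d+2}(X)$ and let $\pi=0$. In the first case of Lemma 2.1, the matrix $l=0$ suffices. In the second case, choose for each centre one objective that is nonpositive there, and let $J$ be the set of chosen indices. Then $\min_{i\in J}f_i\le\delta$ on $F$, and Lemma 3.1 gives $G_+\le\delta$.

Now let $k=m-d+1$, and take $x_0,\dots,x_k$ at mutual distances at least $\delta$. Put

$$f_i=\min\{\delta,\rho(\cdot,x_i)\}\quad(i\le k),\qquad f_i\equiv\delta\quad(i>k).$$

Lemma 3.2 gives $G_+\ge\delta$.

For the same $f$ we have $f(x_i)=\delta(\mathbf 1-e_i)$ when $1\le i\le k$. Suppose that $\dim V=d$ and $\tau_V(f(x_i))<\delta/2$ for all these $i$. By (1.1.2), $V^\perp$ contains probability vectors $s^1,\dots,s^k$ with $s^i_i>1/2$. Their first $k$ coordinates form a strictly diagonally dominant matrix, so they are linearly independent. This contradicts $\dim V^\perp=k-1$. Lemma 1.4 now gives $G\ge\delta/2$, and clearly $G\le G_+$. ∎

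**3.4. Example.** For $X=[0,1]$ we get $G_+=1/(m-d+1)$. For $X=[0,1]^n$ with the Euclidean metric, the standard asymptotics of packing distances give

$$G_+\sim2\Big(\frac{\Delta_n}{\operatorname{vol}(B^n)\,(m-d)}\Big)^{1/n}\qquad(m-d\to\infty).$$

Here $B^n$ is the unit ball and $\Delta_n$ is the optimal sphere packing density of $\mathbb R^n$.

For affine objectives and one constraint, the same lemmas lead to spherical codes.

**3.5. Theorem.** (Affine Objectives.) Let $X=B^n$, $n\ge2$, $d=1$ and $m\ge n+2$. Over admissible problems with affine $f$, the worst gap of the dual with nonnegative multipliers equals

$$\tfrac12\,\delta_m(S^{n-1})^2,$$

where distances on the unit sphere are chordal.

*Proof.* This class is also invariant under translations of $f$, so (1.1.1) applies to it. Let $\pi=0$ and $h=\inf_{l\ge0}\theta(l)>0$. For each $i$, Lemma 3.1 gives $x_i\in F$ with $f_j(x_i)\ge h$ for all $j\ne i$. Then $f_i(x_i)\le0$, and so

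$$\langle-\nabla f_i,\,x_i-x_j\rangle\ge h\qquad(j\ne i).$$

We push the points outwards along these normals, a device of Dudley [15]. Since $0<|\nabla f_i|\le1$, there is $t_i\ge1$ such that $b_i=-t_i\nabla f_i$ satisfies $|x_i+b_i|=2$. The unit vectors $w_i=(x_i+b_i)/2$ then satisfy

$$|w_i-w_j|^2\ge\langle b_i-b_j,\,x_i-x_j\rangle\ge2h\qquad(i\ne j).$$

This proves the upper bound.

Conversely, let $x_1,\dots,x_m\in S^{n-1}$ be an optimal configuration and put $h=\frac12\delta_m(S^{n-1})^2$. We have $h\le1$, because $n+2$ vectors in $\mathbb R^n$ cannot have pairwise negative inner products. Lemma 3.2 therefore applies to $f_i(x)=1-\langle x_i,x\rangle$ and $x_0=0$. ∎

In the setting of Theorem 3.5, the worst gap for $n=2$ is $1-\cos(2\pi/m)$. For general $n$, it is at least $1/2$ exactly when $m$ does not exceed the kissing number of $\mathbb R^n$.

## 4. NORM CONES

In this section $X=[0,1]^n$ with the Euclidean metric, so that $\delta_k(X)\asymp k^{-1/n}$. The sign $\asymp$ means inequality in both directions up to positive constant factors.

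Let $2\le r<\infty$ and $p=r/(r-1)$. The *$\ell_r$-cone* is

$$Y_+=\{(t,w)\in\mathbb R\times\mathbb R^N: t\ge\|w\|_r\},\qquad e=(1,0).$$

For $r=2$ it is the Lorentz cone. The set $\Sigma$ consists of the functionals $(t,w)\mapsto t+\langle s,w\rangle$ with $\|s\|_p\le1$. Hence

$$\tau(t,w)=t-\|w\|_r,\qquad\|(t,w)\|=|t|+\|w\|_r .$$

For $w\ne0$, let $j(w)$ be the unit vector of $\ell_p^N$ with coordinates $|w_i|^{r-1}\operatorname{sgn}(w_i)/\|w\|_r^{r-1}$. Put

$$\psi(w)=\|w\|_r^{1/p}\,j(w),\qquad\psi(0)=0 .$$

**4.1. Lemma.** There is a constant $C$, depending only on $r$, such that for all $w,w',u\in\mathbb R^N$ with $u\ne0$:

(a) $|\psi(w)-\psi(w')|\le C\|w-w'\|_r^{1/p}$;

(b) $\|w\|_r-\|w+u\|_r\le C\big(|\langle\psi(w),u\rangle|/\|u\|_r\big)^p$.

*Proof.* (a) Since $p\le2$, it suffices to bound the $\ell_p$-norm. For unit vectors $w,w'$ of $\ell_r^N$, the mean value theorem gives

$$|j(w)_i-j(w')_i|\le(r-1)\,|w_i-w_i'|\,(|w_i|+|w'_i|)^{r-2}.$$

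By Hölder's inequality, $\|j(w)-j(w')\|_p\le C_1\|w-w'\|_r$ with $C_1=(r-1)2^{r-2}$.

In general we may assume $A=\|w\|_r\ge\|w'\|_r>0$. Put $D=\|w-w'\|_r$, so that $D\le2A$. The normalized vectors are at distance at most $2D/A$. Consequently

$$\|\psi(w)-\psi(w')\|_p\le D^{1/p}+2C_1A^{1/p}D/A=D^{1/p}\big(1+2C_1(D/A)^{1/r}\big)\le CD^{1/p}.$$

(b) There is $c>0$, depending only on $r$, such that for all real $a,b$

$$|a+b|^r\ge|a|^r+r|a|^{r-1}\operatorname{sgn}(a)\,b+c|b|^r .$$

Indeed, the case $a=0$ is clear, and otherwise homogeneity reduces the claim to $a=1$. The function $(|1+b|^r-1-rb)/|b|^r$ is positive and continuous for $b\neq0$. It tends to 1 at infinity, and it has a positive lower limit at 0 because $r\ge2$.

We may assume $A=\|w\|_r>\|w+u\|_r$. Put $\beta=|\langle j(w),u\rangle|/\|u\|_r$. Summing the scalar inequality over the coordinates, we get

$$A^r-\|w+u\|_r^r\le\max_{t\ge0}\,(rA^{r-1}\beta t-ct^r)\le CA^r\beta^p .$$

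Division by $A^{r-1}$ gives $A-\|w+u\|_r\le CA\beta^p$, which is (b). ∎

Next we need *Šidák's inequality* [16]: centred jointly Gaussian variables $\zeta_i$ satisfy

$$\mathbb P(|\zeta_i|\le t_i\text{ for all }i)\ge\prod_i\mathbb P(|\zeta_i|\le t_i).$$

It extends to countable families by passing to the limit. Its use for finding long vectors in an intersection of slabs goes back to Gluskin [17]. We combine that idea with dyadic chaining.

**4.2. Lemma.** Let $0<\alpha\le1$ and $1\le d\le N/4$. Suppose that $\Psi:[0,1]^n\to\mathbb R^N$ satisfies $|\Psi(x)-\Psi(x')|\le|x-x'|^\alpha$. Then there is a $d$-dimensional subspace $U\subset\mathbb R^N$ such that

$$|\langle\Psi(x),u\rangle|\le C\sqrt{d/N}\;N^{-\alpha/n}\,|u|\qquad(x\in[0,1]^n,\ u\in U),$$

where $C$ depends only on $n$ and $\alpha$.

*Proof.* Put $K=\lfloor(N/4)^{1/n}\rfloor\ge1$. For $k\ge0$, divide the cube into subcubes of side $2^{-k}/K$, and let $Z_k$ be the set of their centres. It has at most $2^{kn}N/4$ points. For $z\in Z_k$ with $k\ge1$, let $z'\in Z_{k-1}$ be the centre of the parent cube, and put $a_z=\Psi(z)-\Psi(z')$. Then

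$$|a_z|\le\sigma_k:=(\sqrt n\,2^{-k}/K)^\alpha .$$

We construct orthonormal vectors $u_1,\dots,u_d$ one at a time. Let $E$ be the orthogonal complement of $\Psi(Z_0)$ and of the vectors already constructed, so that $\dim E\ge N/2$. Let $\xi$ be a standard Gaussian vector in $E$, and let $\zeta$ be a standard normal variable. Choose $\lambda$, depending only on $n$, so large that

$$-\sum_{k\ge1}2^{kn}\ln\mathbb P(|\zeta|\le\lambda k)\le\tfrac15 .$$

By Šidák's inequality, the event

$$|\langle a_z,\xi\rangle|\le\lambda k\sigma_k\qquad\text{for all }k\ge1,\ z\in Z_k\tag{4.2.1}$$

has probability at least $e^{-N/20}$. On the other hand,

$$\mathbb P(|\xi|^2\le N/8)\le e^{N/16}\,\mathbb E\,e^{-|\xi|^2/2}\le e^{N/16}\,2^{-N/4}\le e^{-N/10}.$$

So some $\xi\in E$ satisfies both (4.2.1) and $|\xi|^2>N/8$.

Every $x$ lies in a nested sequence of subcubes with centres $z_k\in Z_k$, and $\Psi(x)=\Psi(z_0)+\sum_{k\ge1}a_{z_k}$. As $\xi\perp\Psi(z_0)$,

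$$|\langle\Psi(x),\xi\rangle|\le\lambda\sum_{k\ge1}k\sigma_k\le C'N^{-\alpha/n}.$$

Take $\xi/|\xi|$ as the next vector. In this way $|\langle\Psi(x),u_i\rangle|\le\sqrt8\,C'N^{-1/2-\alpha/n}$ for all $i$ and $x$. The Cauchy–Schwarz inequality gives the assertion for the span $U$ of the $u_i$. ∎

**4.3. Lemma.** For the $\ell_r$-cone,

$$G\ge\tfrac1{12}\,N^{-1/(r-1)}\,\delta_{2N+1}(X).$$

*Proof.* We apply Corollary 1.5 to the $2N$ vectors $y_i^\pm=\frac12(1,\mp e_i)$, with $\kappa=\frac16N^{-p/r}$. Note that $p/r=1/(r-1)$.

Suppose that $\dim V=d$ and $\tau_V(y_i^\pm)<\kappa$ for all $i$ and both signs. Fix a nonzero $(t,u)\in V$. By (1.1.2), for each $i$ there are $s^+,s^-$ in the unit ball of $\ell_p^N$ with

$$t+\langle s^\pm,u\rangle=0,\qquad\pm s_i^\pm>1-2\kappa .$$

In particular $u\ne0$. With $a=\pm s_i^\pm\in(0,1]$ we have

$$\|s^\pm\mp e_i\|_p^p\le(1-a)^p+1-a^p\le3(1-a)<6\kappa=N^{-p/r}.$$

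Thus $b=(s^+-s^-)/2$ satisfies $\langle b,u\rangle=0$ and $\|b-e_i\|_p<N^{-1/r}$. It follows that

$$|u_i|=|\langle e_i-b,u\rangle|<N^{-1/r}\|u\|_r\qquad\text{for every }i.$$

Summing the $r$-th powers gives a contradiction. ∎

**4.4. Theorem.** (Sharp Rates.) Let $X=[0,1]^n$ and $1\le d\le m/2$.

(a) For the Lorentz cone, $G\asymp d\,m^{-1-1/n}$, with constants depending only on $n$.

(b) For the $\ell_r$-cone with $2\le r<\infty$, $G\asymp m^{-1/(r-1)-1/n}$, with constants depending only on $n$, $r$ and $d$.

*Proof.* The lower bounds follow from Theorem 2.3 and Lemma 4.3.

Suppose first that $d\le N/4$, and write $f(x)=(t(x),w(x))$. The map $w$ is 1-Lipschitz into $\ell_r^N$. By Lemma 4.1(a), Lemma 4.2 applies to a constant multiple of $\psi\circ w$, with $\alpha=1/p$. Let $U$ be the resulting subspace. Since $\|u\|_r\ge N^{1/r-1/2}|u|$, we have

$$|\langle\psi(w(x)),u\rangle|\le C\sqrt d\;N^{-1/r-1/(pn)}\,\|u\|_r\qquad(u\in U).$$

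The subspace $V=\{0\}\times U$ meets $Y_+$ only at 0. By Lemma 4.1(b),

$$\tau_V(f(x))-\tau(f(x))=\sup_{u\in U}\big(\|w(x)\|_r-\|w(x)+u\|_r\big)\le C'd^{p/2}N^{-1/(r-1)-1/n},$$

where $C'$ depends only on $n$ and $r$. By Lemma 1.2 and (1.1.1), the right-hand side bounds $G$. This gives both upper bounds, since $p=2$ when $r=2$.

If $d>N/4$, then $d\ge m/8$. In this case both upper bounds follow from $G\le\delta_{m-d+2}(X)\le C''m^{-1/n}$. ∎

Theorems 2.3, 3.3 and 4.4 together determine all possible exponents.

**4.5. Corollary.** Let $X=[0,1]^n$, and fix $d\ge1$ and a real number $\beta$. There is a sequence of ordered spaces of dimensions $m\to\infty$ along which $G\asymp m^{-\beta}$ if and only if

$$\frac1n\le\beta\le1+\frac1n .$$

*Proof.* Necessity follows from Theorem 2.3. The Pareto cones give $\beta=1/n$. The $\ell_r$-cones give the remaining values, since $1/(r-1)$ runs through $(0,1]$. ∎

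**4.6. Remark.** The constraints built in Lemma 1.3 are Lipschitz and strictly satisfied at some point. Multiplying $g$ by a positive number does not change the gap. All the results therefore remain true if admissible problems are required to have a 1-Lipschitz $g$ and a strictly feasible point. The multipliers in Lemmas 1.2 and 3.1 may be large, and we make no claim about the cost of evaluating the dual. We have not determined the exact value of $G$ for the Pareto cone within the factor 2, nor the sharp dependence on $d$ for $r>2$.

## REFERENCES

[1] Tran Quoc Chien: Perturbation theory of duality in vector optimization via the abstract duality scheme. Kybernetika *23* (1987), 1, 67–81.

[2] T. Tanino and Y. Sawaragi: Duality theory in multiobjective programming. J. Optim. Theory Appl. *27* (1979), 509–529.

[3] R. I. Boţ, S.-M. Grad and G. Wanka: Duality in Vector Optimization. Springer, Berlin 2009.

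[4] X. X. Huang and X. Q. Yang: Nonlinear Lagrangian for multiobjective optimization and applications to duality and exact penalization. SIAM J. Optim. *13* (2002), 675–692.

[5] F. García-Castaño and M. Á. Melguizo-Padial: Process-based Lagrange multipliers for nonconvex set-valued optimization. arXiv:2602.06186 (2026).

[6] A. Dunbar, S. Sinha and A. J. Schaefer: Relaxations and duality for multiobjective integer programming. Math. Program. *207* (2024), 577–616.

[7] J.-P. Aubin and I. Ekeland: Estimates of the duality gap in nonconvex optimization. Math. Oper. Res. *1* (1976), 225–245.

[8] M. Udell and S. Boyd: Bounding duality gap for separable problems with linear constraints. arXiv:1410.4158 (2014).

[9] S. S. Dey and J. Xu: Asymptotically strong dual of smooth nonconvex problems: a smooth Shapley–Folkman perspective. arXiv:2601.19003 (2026).

[10] B. Müller, G. Muñoz, M. Gasse, A. Gleixner, A. Lodi and F. Serrano: On generalized surrogate duality in mixed-integer nonlinear programming. Math. Program. *192* (2022), 89–118.

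[11] C. Gerth and P. Weidner: Nonconvex separation theorems and some applications in vector optimization. J. Optim. Theory Appl. *67* (1990), 297–320.

[12] F. John: Extremum problems with inequalities as subsidiary conditions. In: Studies and Essays Presented to R. Courant. Interscience, New York 1948, 187–204.

[13] J. Batson, D. A. Spielman and N. Srivastava: Twice-Ramanujan sparsifiers. SIAM J. Comput. *41* (2012), 1704–1721.

[14] N. Srivastava: On contact points of convex bodies. In: Geometric Aspects of Functional Analysis (Lecture Notes in Math. 2050). Springer, Berlin 2012, 393–412.

[15] R. M. Dudley: Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory *10* (1974), 227–236.

[16] Z. Šidák: Rectangular confidence regions for the means of multivariate normal distributions. J. Amer. Statist. Assoc. *62* (1967), 626–633.

[17] E. D. Gluskin: Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. Math. USSR-Sb. *64* (1989), 85–96.
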